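# Investment Strategies for Many Camps Competing for Attention in a Social Network: A Euclidean Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study any number of camps that invest simultaneously in a social network under Friedkin–Johnsen dynamics. The attention that a node pays to one camp is taken from the other camps, from its neighbors, and from its own bias. The network is directed, with nonnegative edge weights and positive bias weights. A matrix $U$ specifies how much each camp values support for each camp, its own being valued strictly most. Call $U$ *Euclidean* if, after rescaling each payoff, the camps' losses are squared distances between points that represent the camps and neutrality. We show that this property decides whether the game is tractable. If $U$ is Euclidean, the game is monotone on every such network under all compact convex constraints, and all equilibria give each node the same mean position. Under linear constraints, an $\varepsilon$-equilibrium can then be computed in time polynomial in the input size and $\log(1/\varepsilon)$. For every other fixed rational $U$, games with linear constraints can have exponentially many components of equilibria, and finding an approximate equilibrium is PPAD-complete. When $U$ is symmetric, these negative results need only one budget per camp and a unit bound per node.

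## I. Introduction

Parties, firms, and advocacy groups spend money on individuals in the hope that a social network will carry their message further. Dhamal, Ben-Ameur, Chahed, and Altman [1] model this as a game between two camps under Friedkin–Johnsen dynamics [2]. There, an investment adds a term to a node's update rule and leaves all other weights unchanged. The sum of opinions therefore splits into one term per camp. In the basic setting, a camp's best investment does not depend on what its rival does.

Two extensions are proposed at the end of [1]. One allows many camps, whose opinions are vectors. The other uses dynamics in which the investments interact, so that the sum of opinions is no longer multilinear. We treat both at once. We couple the investments through the limited attention of the nodes, and we determine exactly which preferences of the camps keep the game tractable on all networks with nonnegative weights.

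### A. Motivation

A person who listens more to one campaign listens less to everything else. An investment then dilutes the rivals' messages at that node. It also blocks influence that would have passed through the node, and so lowers the worth of other nodes. The centralities that guide investment in [1] now depend on the investments themselves.

With three or more camps, competition also ceases to be zero-sum. A party would rather lose a voter to an ally than to an enemy. The minimax theorem no longer applies, and it is unclear whether the model predicts one outcome, or whether a camp can compute what to do.

One might expect the answer to depend on the size of the budgets or on symmetry of the network. We show that a geometric condition on the camps alone is sufficient, and that no weaker condition on the camps is.

### B. Related Work

Renormalizing a node's weights when a camp targets it is an established modeling choice. Grabisch et al. [3] use it for two camps that choose discrete targets. Masuda [4] and Romero Moreno, Chakraborty, and Brede [5] study the corresponding voter model with two controllers, the latter with continuous allocations and a concave objective. Dubey, Garg, and De Meyer [6] and Bimpikis, Ozdaglar, and Yildiz [7] let firms compete at each node while the weights between nodes stay fixed. Gentil and Bhaya [8] obtain a potential game for additive one-step control of Friedkin–Johnsen networks.

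The closest equilibrium results concern two camps or constant-sum payoffs. Varma et al. [9] prove uniqueness for a duopoly. Etesami [10] analyzes a dynamic game with many camps through the social concavity of Even-Dar, Mansour, and Nadav [11]. Bastopcu, Etesami, and Başar [12] prove uniqueness for a constant-sum game with many influencers. Social concavity requires each payoff to be convex in the rivals' strategies. In our game this fails on a single node as soon as a camp values two rivals differently.

Contests in which a loser cares who wins go back to Linster [13] and Esteban and Ray [14]. Xu, Zenou, and Zhou [15] apply monotone variational inequalities to networks of contests. In these models the outcome of one contest does not propagate to the others.

Our tools include Rosen's weighted gradients [16], Schoenberg's characterization of Euclidean distances [17], ellipsoid methods for variational inequalities [18], [19], and the Pure-Circuit problem [20]. One case of our lower bound parallels the result of Cai and Daskalakis [21] that networks of strictly competitive games are PPAD-hard although networks of zero-sum games are easy.

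### C. Contributions of the Paper

- We prove an identity for the interaction of investments on any directed network with nonnegative weights. For Euclidean camps it is a sum of squares. This gives monotonicity, unique equilibrium positions and, under linear constraints, a polynomial-time algorithm. The result covers the vector payoffs proposed in [1] when the camps' vectors have unit length. (Section III)
- We extend monotonicity and uniqueness of positions to concave influence, to variational equilibria under common coupled constraints, and to finite Bayesian uncertainty. (Section IV)
- We prove PPAD-completeness and exponential multiplicity for every fixed rational non-Euclidean matrix under linear constraints. For symmetric matrices, budgets and unit bounds suffice. (Section V)

## II. Model

Consider a set $N$ of $n$ nodes and camps $1,\dots,m$. An *outcome* is a camp or the symbol $0$, which stands for neutrality. The opinion of node $i$ is a probability vector $s_i=(s_{i0},\dots,s_{im})$ over outcomes. We write $\mathbf e_g$ for the $g$th unit vector and $G[\psi]=\psi^TG\psi$.

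### A. Friedkin–Johnsen Model with Limited Attention

Node $i$ gives weight $w_i^0>0$ to its bias $s_i^0$ and weight $w_{ij}\ge0$ to node $j$, with $w_{ii}=0$. Camp $h$ buys weight $x_{ih}\ge 0$ at node $i$. The update rule is

$$
s_i\leftarrow\frac{w_i^0s_i^0+\sum_jw_{ij}s_j+\sum_hx_{ih}\mathbf e_h}{w_i^0+\sum_jw_{ij}+\sum_hx_{ih}}. \tag{1}
$$

A bias is *neutral* if it equals $\mathbf e_0$. With neutral biases and $w_i^0+\sum_jw_{ij}=1$, rule (1) agrees with the additive rule of [1] to first order in $x$.

Let $Q_{ii}$ be the denominator in (1), let $Q_{ij}=-w_{ij}$ for $i\ne j$, and let $\sigma_i=w_i^0s_i^0+\sum_hx_{ih}\mathbf e_h$.

**Proposition 1.** *The dynamics (1) converges to the unique solution of*

$$
\sum_jQ_{ij}s_j=\sigma_i\qquad(i\in N). \tag{2}
$$

*The matrix $Q^{-1}$ is nonnegative, has positive diagonal, and has row sums at most $1/\min_iw_i^0$.*

*Proof.* Since $\sum_jw_{ij}<Q_{ii}$, the update is a contraction in the maximum norm. The Neumann series gives the signs of $Q^{-1}$. The last statement follows from $Q\mathbf 1\ge(\min_iw_i^0)\mathbf 1$. ∎

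### B. Payoffs and Constraints

Camp $h$ values its own support at $U_{hh}=1$, neutrality at $0$, and support for another camp $g$ at $U_{hg}<1$. We call $U$ the *affinity matrix*. The corresponding *losses* are $D_{hg}=1-U_{hg}$ and $D_{h0}=1$. Node $i$ has importance $\mu_i>0$, and camp $h$ maximizes

$$
u_h(x)=\sum_i\mu_i\sum_{g\ge1}U_{hg}s_{ig}=\sum_i\mu_i\big(1-(Ds_i)_h\big).
$$

Camp $h$ chooses $(x_{ih})_{i\in N}$ from a nonempty compact convex set $X_h\subset\mathbb R^n_{\ge0}$. We write $X=\prod_hX_h$. Two special cases correspond to settings of [1].

- Under *linear constraints*, each $X_h$ is a polytope given by rational inequalities.
- In a *budget game*, $x_{ih}=\beta_{ih}z_{ih}$ for given efficiencies $\beta_{ih}\ge0$. The investments satisfy $0\le z_{ih}\le1$ and $\sum_iz_{ih}\le k_h$.

An *$\varepsilon$-equilibrium* is a pure profile at which no camp can gain more than $\varepsilon$ by deviating. An *equilibrium* is a $0$-equilibrium.

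**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $w_{ij},\ w_i^0$ | weights of node $i$ on node $j$ and on its bias |
| $x_{ih}$ | weight bought by camp $h$ at node $i$ |
| $s_i,\ \mu_i$ | steady-state opinion and importance of node $i$ |
| $U,\ D$ | affinities and losses |
| $r_i$ | centrality of node $i$, given the investments |
| $P_{ih}$ | marginal value of $x_{ih}$ to camp $h$ |

### C. Euclidean Affinities

We call $U$ **Euclidean** if there are numbers $\alpha_h>0$ and points $p_0,\dots,p_m$ in a Euclidean space such that

$$
\alpha_hD_{hg}=|p_h-p_g|^2\qquad(1\le h\le m,\ 0\le g\le m). \tag{3}
$$

The *mean position* of node $i$ is then $\bar p_i=\sum_gs_{ig}p_g$. The following test is essentially Schoenberg's [17].

**Proposition 2.** *Positive numbers with $\alpha_hD_{hg}=\alpha_gD_{gh}$ for all camps exist if and only if*

$$
D_{fg}D_{gh}D_{hf}=D_{gf}D_{hg}D_{fh}\quad\text{for all camps }f,g,h. \tag{4}
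$$

*They are unique up to a common factor. The matrix $U$ is Euclidean if and only if (4) holds and the matrix $G^0_{hg}=\alpha_h+\alpha_g-\alpha_hD_{hg}$ is positive semidefinite. In particular, a symmetric $U$ is Euclidean if and only if $\mathbf 1\mathbf 1^T+U\succeq0$.*

*Proof.* Multiplying the three symmetry equations of a triple gives (4). If $\alpha_1=1$, symmetry forces $\alpha_h=D_{1h}/D_{h1}$ for $h\neq1$, and under (4) this choice works. Equation (3) implies symmetry and $G^0_{hg}=2(p_h-p_0)\cdot(p_g-p_0)$. Conversely, if $G^0\succeq0$, take $p_0=0$ and vectors $p_h$ with Gram matrix $G^0/2$. ∎

## III. The Case of Euclidean Camps

### A. Marginal Values

Let $r=(Q^T)^{-1}\mu$, a positive vector. Differentiating (2) and using $D_{hh}=0$ gives

$$
P_{ih}:=\frac{\partial u_h}{\partial x_{ih}}=r_i\,(Ds_i)_h. \tag{5}
$$

**Insight 1.** The factor $r_i$ is the Katz-type centrality of [1], evaluated after the investments. The second factor measures how much the camp still has to gain at the node. An investment changes the first factor at the nodes to which the investee listens, and the second at the nodes that listen to it. On a directed network these effects travel in opposite directions. The next result combines them.

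### B. An Identity for the Interaction of Investments

Let $S$ be a set of camps, with numbers $\alpha_h>0$ such that $\Delta_{hg}=\alpha_hD_{hg}$ is symmetric on $S\times S$. Put $F_{ih}=\alpha_hP_{ih}$ for $h\in S$. For each outcome $g$ and node $j$, define symmetric $S\times S$ matrices

$$
G^g_{hh'}=\Delta_{hg}+\Delta_{h'g}-\Delta_{hh'},\qquad G_j=\sum_gs_{jg}G^g .
$$

**Proposition 3.** *Let $\xi=(\xi_i)_{i\in N}$, with $\xi_i\in\mathbb R^S$, and let a dot denote the derivative at $x$ in direction $\xi$. Define $\psi_i\in\mathbb R^S$ by*

$$
\sum_iQ_{ij}r_i\psi_i=r_j\xi_j\qquad(j\in N). \tag{6}
$$

*Then*

$$
-2\langle\xi,\dot F\rangle=\sum_j\mu_jG_j[\psi_j]+\sum_{i,j}w_{ij}r_i\,G_j[\psi_i-\psi_j]+\sum_{i,g}r_i\sigma_{ig}\,G^g[\psi_i]. \tag{7}
$$

*Proof.* Let $\Xi_j$ and $\Psi_j$ be the sums of the coordinates of $\xi_j$ and $\psi_j$. Where needed, extend $\xi_j$ by zeros to all outcomes. Differentiating (2) and $Q^Tr=\mu$ gives

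$$
(Q\dot s)_j=\xi_j-\Xi_js_j,\qquad (Q^T\dot r)_j=-\Xi_jr_j .
$$

By (6), the second equation means that $\dot r_j=-r_j\Psi_j$. Also by (6),

$$
\sum_jr_j\xi_j^T\Delta\dot s_j=\sum_ir_i\psi_i^T\Delta(Q\dot s)_i=\sum_ir_i\psi_i^T\Delta(\xi_i-\Xi_is_i).
$$

Since $F_j=r_j\Delta s_j$, we obtain

$$
-\langle\xi,\dot F\rangle=\sum_jr_j\big(\Psi_j\,\xi_j^T\Delta s_j+\Xi_j\,\psi_j^T\Delta s_j-\psi_j^T\Delta\xi_j\big)=\sum_jr_j\psi_j^TG_j\xi_j .
$$

Substituting (6) once more, this equals

$$
\sum_jQ_{jj}r_jG_j[\psi_j]-\sum_{i,j}w_{ij}r_i\,\psi_j^TG_j\psi_i .
$$

By symmetry, $-2\psi_j^TG_j\psi_i=G_j[\psi_i-\psi_j]-G_j[\psi_i]-G_j[\psi_j]$. Hence

$$
-2\langle\xi,\dot F\rangle=\sum_j(Q^Tr)_jG_j[\psi_j]+\sum_{i,j}w_{ij}r_iG_j[\psi_i-\psi_j]+\sum_ir_i\Big(\sum_jQ_{ij}G_j\Big)[\psi_i].
$$

Finally, $Q^Tr=\mu$, and (2) gives $\sum_jQ_{ij}G_j=\sum_g\sigma_{ig}G^g$. ∎

For $S=\{h\}$, each $G^g$ is the nonnegative number $2\Delta_{hg}$. Thus, for every affinity matrix, each payoff is concave in the camp's own strategy. Consequently, for any positive weights $\alpha$, the equilibria are the solutions $x\in X$ of the variational inequality

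$$
\langle F(x),x'-x\rangle\le0\qquad\text{for all }x'\in X. \tag{8}
$$

A variational inequality with a continuous map on a nonempty compact convex set has a solution [22], so an equilibrium always exists.

### C. Uniqueness and Computation

**Theorem 1.** *Let $U$ be Euclidean, with $\alpha$ and $p$ as in (3). The following hold for every game of Section II.*

*(a) The game is monotone: $\langle F(x')-F(x),x'-x\rangle\le0$ for all $x,x'\ge0$. Its equilibria form a nonempty convex set.*

*(b) Each mean position $\bar p_i$ is the same in all equilibria. If $p_0,\dots,p_m$ are affinely independent and $s^0_{i0}>0$ for all $i$, the equilibrium is unique.*

*(c) With rational data and linear constraints, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. Here $m$ and $U$ are part of the input.*

*Proof.* (a) Apply Proposition 3 to the set of all camps. By (3), $G^g_{hh'}=2(p_h-p_g)\cdot(p_{h'}-p_g)$. Therefore

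$$
G^g[\psi]=2\Big|\sum_h\psi_h(p_h-p_g)\Big|^2, \tag{9}
$$

and every term on the right of (7) is nonnegative. Integrating along the segment from $x$ to $x'$ proves monotonicity. The solution set of a continuous monotone variational inequality is convex [22].

(b) Let $x,x'$ solve (8), and put $\xi=x'-x$. Adding their two inequalities gives $\langle F(x')-F(x),\xi\rangle\ge0$. By (a) and continuity, every term of (7) vanishes at every point of the segment.

Fix such a point. Since $G_j\succeq0$, we have $G_j\psi_j=0$, and $G_j(\psi_i-\psi_j)=0$ whenever $w_{ij}>0$. Using $Q^Tr=\mu$, we rewrite (6) as

$$
r_j\xi_j=\mu_j\psi_j+\sum_iw_{ij}r_i(\psi_j-\psi_i).
$$

Hence $G_j\xi_j=0$, and (9) gives

$$
\sum_h\xi_{jh}(p_h-p_g)=0\qquad\text{whenever }s_{jg}>0. \tag{10}
$$

Averaging over $g$ with weights $s_{jg}$ yields $\sum_h\xi_{jh}(p_h-\bar p_j)=0$. By (2), this sum equals $(Q\dot{\bar p})_j$. So $\bar p$ is constant along the segment.

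If $s_{j0}^0>0$, then $s_{j0}>0$. Under affine independence, (10) with $g=0$ then gives $\xi_j=0$.

(c) We use the following result ([19, Theorem 1.5]; see also [18]). Suppose a monotone map on a rational polytope is evaluable in polynomial time, and that $L$ bounds its norm and its Lipschitz constant. Then a point satisfying (8) up to $\varepsilon'$ can be found in time polynomial in the description length, $\log L$, and $\log(1/\varepsilon')$.

Proposition 2 supplies rational $\alpha$. Evaluating $F$ requires solving linear systems. By Proposition 1, $\log L$ is polynomial in the input size. By concavity, the choice $\varepsilon'=\varepsilon\min_h\alpha_h$ gives an $\varepsilon$-equilibrium. ∎

### D. The Case of Vector Opinions

In the proposal of [1], camp $h$ holds a vector $c_h$, node $i$ holds a vector $v_i$, and the camp maximizes $c_h\cdot\sum_iv_i$. Let these vectors evolve by (1), with $c_h$ in place of $\mathbf e_h$.

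**Proposition 4.** *Suppose the $c_h$ are distinct unit vectors and all biases lie in the unit ball. Then all equilibria give the same vectors $v_i$ and the same payoffs. Parts (a) and (c) of Theorem 1 also hold.*

*Proof.* Every bias is a mixture of $0$ and a unit vector. If that vector is new, add it as a camp with strategy set $\{0\}$. Then $v_i=\sum_{g\ge1}s_{ig}c_g$ and $U_{hg}=c_h\cdot c_g$. Equation (3) holds with $\alpha_h=2$, $p_0=0$, and $p_h=(c_h,1)$. Thus $\bar p_i=(v_i,1-s_{i0})$, and Theorem 1 applies. The algorithm needs only $P_{ih}=r_i(1-c_h\cdot v_i)$ for the original camps. ∎

## IV. Concave Influence, Common Coupled Constraints, and Uncertainty

The proof of Theorem 1 treats (8) on an arbitrary nonempty compact convex set of nonnegative profiles. For Euclidean $U$, this covers three further settings related to those of [1].

### A. Concave Influence Functions

Let $x_{ih}=f_{ih}(z_{ih})$, where $f_{ih}$ is continuous, concave, and strictly increasing, with $f_{ih}(0)=0$. Suppose the feasible investments form a compact convex set that is closed under decreasing coordinates. For $0\le\tau\le1$, we have coordinatewise

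$$
f^{-1}\big(\tau f(z)+(1-\tau)f(z')\big)\le\tau z+(1-\tau)z'.
$$

The feasible profiles $x$ therefore form a convex set, and parts (a) and (b) hold in the variables $x$.

### B. Common Coupled Constraints

Add the constraints $\sum_hz_{ih}\le1$, with linear or concave influence. The joint feasible set is still convex. A solution of (8) on this set is a *variational equilibrium*, that is, a normalized equilibrium with weights $\alpha$ in the sense of [16]. At such a point no camp has a profitable feasible deviation.

Parts (a) and (b) hold for variational equilibria, and so does (c) when the joint set is a rational polytope. This selects one profile of mean positions for simultaneous play. Equilibria that are not variational may also exist.

### C. Decision under Uncertainty

Let the weights, biases, and efficiencies of a budget game depend on one of finitely many states, with a common prior of full support. Each camp observes a signal determined by the state.

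Take the disjoint union of the networks, and multiply each importance by the probability of its state. Require a camp's investments to agree on states that give it the same signal. These constraints are linear, and the equilibria of the resulting game are the Bayesian equilibria. All of Theorem 1 applies, with the states listed in the input.

## V. The Case of Non-Euclidean Camps

**Theorem 2.** *Fix a rational affinity matrix $U$ that is not Euclidean. Consider games with linear constraints, neutral biases, and $\mu_i=1$ for all $i$.*

*(a) There is a constant $\varepsilon_U>0$ such that finding an $\varepsilon_U$-equilibrium is PPAD-complete.*

*(b) For infinitely many $n$, there is such a game on $n$ nodes whose set of equilibria has $2^{\Omega(n)}$ connected components.*

*If $U$ is symmetric, both statements hold for budget games.*

The error in (a) refers to payoffs that are summed, rather than averaged, over the nodes.

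**Insight 2.** Let $U_{hg}=-u$ for all $g\neq h$. By Proposition 2, the boundary lies at $u=(m+1)/(m-1)$. For two camps it lies at $u=3$, while the zero-sum payoffs of [1] have $u=1$.

To see what changes there, take two isolated neutral nodes with $w_i^0=\mu_i=1$, budgets $1$, and efficiency $\delta$. If both camps spend everything on the first node, their marginal value there is $(1+(1+u)\delta)/(1+2\delta)^2$. At the second node it is $1$. So for $u\ge3+4\delta$, either node can become the sole battleground.

**Remark 1 (Unequal lengths).** The assumption on lengths in Proposition 4 cannot be dropped. For $c_1=(1,0)$, $c_2=(0,1)$, and $c_3=(-1,-2)$, the affinities are $U_{hg}=c_h\cdot c_g/|c_h|^2$. The two sides of (4) are $18/5$ and $14/5$, so Theorem 2 applies.

We prove Theorem 2 by building threshold gates. In this section, constants in $O(\cdot)$ depend only on $U$.

### A. Blocks and Links

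We work with variables $a$, each owned by a camp $o(a)$. For a matrix $M$ indexed by variables, put

$$
J(M)_{ab}=M_{ba}+U_{o(a)o(b)}M_{ab}.
$$

Appendix B shows that small investments affect each other's marginal values through matrices of this form.

**Claim 1.** *There are a set of at least two variables with distinct owners, a matrix $M_0$ with $M_0+M_0^T\succ0$, a positive diagonal matrix $W$, and a vector $\nu$ with no zero entry and $\|\nu\|_\infty=1$, such that $J_0=WJ(M_0)$ satisfies*

$$
\nu^TJ_0=0,\qquad J_0[\zeta]>0\quad\text{for }\zeta\notin\mathbb R\nu .
$$

A *block* is a copy of this set of variables. A *link* between blocks $A$ and $B$ is a matrix $L$ supported on $(A\times B)\cup(B\times A)$. Its *strength* is the pair $(\gamma_{AB},\gamma_{BA})$, where $\gamma_{AB}=-\nu^TWJ(L)_{AB}\,\nu$.

**Claim 2.** *There are a copy link of strength $(1,0)$ and an inverter link of strength $(-\gamma,\tfrac14)$, for some $\gamma\in(0,\tfrac14]$.*

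In both links we call $B$ the input and $A$ the output. Claims 1 and 2 are proved in Appendix A.

A *wiring* consists of blocks with offsets $\kappa_A\in\{0,\pm\frac12,1\}$, joined by copy and inverter links, with at most three links at each block. Let $V$ be its set of variables. For small $\eta>0$, define

$$
M=\bigoplus_AM_0+\eta\sum_{\text{links}}L,\qquad q_A=\eta\kappa_AW^{-1}\nu/|\nu|^2. \tag{11}
$$

**Claim 3.** *For every sufficiently small fixed rational $\eta$, there is $\lambda>0$ with the following property. Every wiring can be turned in polynomial time into a game as in Theorem 2, with a number of nodes linear in the number of blocks. It is a budget game if $U$ is symmetric. The game comes with an affine map $x\mapsto\zeta\in[-1,1]^V$ and smooth payoffs $\Phi_h(\zeta)$, concave in the variables of $h$, such that:*

*(i) For every $\varepsilon\ge0$, each $\varepsilon$-equilibrium of the game maps to an $\varepsilon$-equilibrium of $\Phi$ on the cube. Each equilibrium of $\Phi$ is the image of an equilibrium of the game.*

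*(ii) Uniformly on the cube,*

$$
\frac{\partial\Phi_{o(a)}}{\partial\zeta_a}=\lambda\big[(q-J(M)\zeta)_a+O(\eta^2)\big]. \tag{12}
$$

Claim 3 is proved in Appendix B.

### B. Blocks as Threshold Gates

Let $\mathcal F_a=\lambda^{-1}W_{aa}\,\partial\Phi_{o(a)}/\partial\zeta_a$, with $W$ repeated on each block. Define the *state* of a block and the *force* on it by

$$
t_A=\frac{\nu\cdot\zeta_A}{|\nu|^2},\qquad f_A=\kappa_A+\sum_B\gamma_{AB}t_B ,
$$

where the sum runs over the links at $A$. For $\chi=\pm1$, say that $A$ *passes test $\chi$* if $\langle\mathcal F_A(\zeta),\chi\nu-\zeta_A\rangle\le O(\eta^2)$, with a fixed implied constant.

**Claim 4.** *Let $\eta$ be small enough, and suppose every block passes at least one test. Then $|t_A|\le1.01$ for all $A$. If $A$ passes test $\chi$ and $\chi f_A\ge\gamma/2$, then $\chi t_A\ge0.9$.*

*Proof.* By (11) and (12), $\mathcal F_A=-J_0\zeta_A+\eta g_A+O(\eta^2)$, where

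$$
g_A=\kappa_A\nu/|\nu|^2-\sum_BWJ(L)_{AB}\,\zeta_B=O(1).
$$

Since $\nu^TJ_0=0$, passing test $\chi$ gives

$$
J_0[\zeta_A]+\eta\langle g_A,\chi\nu-\zeta_A\rangle\le O(\eta^2). \tag{13}
$$

In particular, $J_0[\zeta_A]=O(\eta)$. This quadratic form is positive semidefinite with null space $\mathbb R\nu$. Hence $\zeta_A=t_A\nu+O(\sqrt\eta)$ for every block. As $\|\nu\|_\infty=1$, it follows that $|t_A|\le1+O(\sqrt\eta)$. It also follows that $g_A\cdot\nu=f_A+O(\sqrt\eta)$.

Now drop the nonnegative first term of (13) and divide by $\eta$. This gives $\chi f_A(1-\chi t_A)\le O(\sqrt\eta)$, which proves the claim. ∎

Set $\varepsilon_U=\lambda\eta^4$, and let $\zeta$ be an $\varepsilon_U$-equilibrium of $\Phi$. Move one coordinate a fraction $\eta^2$ of the way toward any $\zeta_a'\in[-1,1]$. By (12), its owner gains

$$
\lambda\eta^2\big[W_{aa}^{-1}\mathcal F_a(\zeta)(\zeta_a'-\zeta_a)+O(\eta^2)\big].
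$$

So $\mathcal F_a(\zeta)(\zeta_a'-\zeta_a)\le O(\eta^2)$. Summing over a block shows that it passes both tests. Fix $\eta$ small enough for Claims 3 and 4. Then every $\varepsilon_U$-equilibrium satisfies

$$
|t_A|\le1.01,\qquad |f_A|\ge\gamma/2\ \Longrightarrow\ \operatorname{sgn}(f_A)\,t_A\ge0.9. \tag{14}
$$

### C. Proof of Theorem 2

*Hardness.* An instance of Pure-Circuit has vertices and gates. Each gate involves three distinct vertices, and each vertex is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to the following rules.

- NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w=1$. If some input is $1$, then $w=0$.
- PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$. If $u\in\{0,1\}$, both outputs equal $u$.

This problem is PPAD-complete [20]. By inserting trees of PURIFY gates, we may assume that each vertex is an input of at most one gate.

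Use one block for each vertex. Read its value as $1$ if $t\ge0.9$, as $0$ if $t\le-0.9$, and as $\bot$ otherwise.

For a PURIFY gate, two copy links give $f_v=t_u-\frac12$ and $f_w=t_u+\frac12$. One of these forces has absolute value at least $\frac12$. If $|t_u|\ge0.9$, both have the sign of $t_u$ and absolute value at least $0.4$. By (14), the gate is satisfied.

For a NOR gate, add a block $A$. Two copy links and an inverter give

$$
f_A=1+t_u+t_v+\tfrac14t_w,\qquad f_w=-\gamma t_A .
$$

If some input is $1$, then $f_A>0.6$. If both are $0$, then $f_A<-0.5$. Applying (14) to $A$ and then to $w$ shows that the gate is satisfied.

Copy links exert no force on their inputs, so the forces have no other terms. Each block has at most three links. Every $\varepsilon_U$-equilibrium therefore yields a solution of the instance.

*Membership.* Let $T(x)$ be the Euclidean projection of $x+P(x)$ onto $X$. This map is computable in polynomial time, and its Lipschitz constant has polynomial bit length. Finding $x$ with $|T(x)-x|\le\tau$ for such a self-map of a rational polytope is in PPAD [23]. The projection inequality gives

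$$
\langle P(x),x'-x\rangle\le\tau\big(\operatorname{diam}X+|P(x)|\big)\qquad(x'\in X).
$$

For a suitable $\tau$ of polynomial bit length, concavity makes $x$ an $\varepsilon_U$-equilibrium.

*Multiplicity.* Take $k$ disjoint pairs of blocks $A,B$, each wired so that $f_A=t_B$ and $f_B=t_A$. Choose a sign $\chi$ for each pair. Restrict the cube by the constraints $\chi t_A\ge\frac12$ and $\chi t_B\ge\frac12$. On this compact convex set, the variational inequality for $\mathcal F$ has a solution $\zeta$.

Replacing any one block of $\zeta$ by $\chi\nu$ is feasible, so that block passes test $\chi$. Claim 4 gives $\chi t_A,\chi t_B\ge0.9$. The added constraints are thus slack, and $\zeta$ solves the variational inequality on the whole cube. On a cube the inequality holds coordinate by coordinate, so the factors $W_{aa}$ are immaterial. By concavity, $\zeta$ is an equilibrium of $\Phi$, and it lifts to an equilibrium of the game.

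No equilibrium has $t_B=\frac12$, since (14) would give $t_A\ge0.9$ and then $t_B\ge0.9$. Hence the $2^k$ sign patterns lie in different components. The number of nodes is linear in $k$. ∎

## VI. Conclusion

We classified the investment game with limited attention by the affinities of the camps. For Euclidean affinities, the game is monotone on every directed network with nonnegative edge weights and positive bias weights. It then predicts one mean position for each node, and it can be solved in polynomial time under linear constraints. Every other rational affinity matrix leads to exponential multiplicity and PPAD-completeness under linear constraints, and already under budgets if it is symmetric.

### Future Work

For asymmetric affinities, our lower bound uses constraints that tie a camp's investments at different nodes. We do not know whether budgets always suffice there. Negative edge weights, which [1] allows, are outside our results, since the terms of (7) then lose their signs. Sequential play with limited attention is also not covered.

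## Appendix A. Proofs of Claims 1 and 2

*Proof of Claim 1.* We name each variable after its owner. By Proposition 2, there are two cases.

**Case 1: condition (4) fails.** Label three camps so that

$$
\rho=\Big(\frac{D_{21}D_{32}D_{13}}{D_{12}D_{23}D_{31}}\Big)^{1/3}<1.
$$

With indices modulo $3$, choose $\omega_h>0$ such that $\omega_{h+1}D_{h+1,h}=\rho\,\omega_hD_{h,h+1}$. The definition of $\rho$ makes these three equations consistent. Put $W=\operatorname{diag}(\omega)$ and

$$
(M_0)_{hh}=\frac{1-\rho}{2\omega_h},\qquad (M_0)_{h,h+1}=-(M_0)_{h+1,h}=\frac1{\omega_hD_{h,h+1}}.
$$

The symmetric part of $M_0$ is diagonal and positive. Direct substitution gives $J_0=(1-\rho)I-C+\rho C^T$, where $C$ is the cyclic shift. Its columns sum to zero. Its symmetric part is $(1-\rho)/2$ times the Laplacian of a triangle. So $\nu=\mathbf 1$ works.

**Case 2: condition (4) holds, and $G^0$ has least eigenvalue $-2\theta<0$.** Choose an inclusion-minimal set $S$ of camps whose principal submatrix $G$ has this least eigenvalue. The diagonal of $G$ is positive, so $|S|\ge2$. By minimality, no corresponding eigenvector has a zero entry. The eigenspace is therefore a line $\mathbb R\nu$, and we normalize $\|\nu\|_\infty=1$. On $S$, put $W=\operatorname{diag}(\alpha)$ and

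$$
(M_0)_{hh}=1+\frac\theta{\alpha_h},\qquad (M_0)_{hg}=1+\frac{\alpha_h-\alpha_g}{\alpha_hD_{hg}}\quad(g\ne h).
$$

The symmetric part of $M_0$ is $\mathbf 1\mathbf 1^T+\theta W^{-1}\succ0$. For $g\ne h$,

$$
(J_0)_{hg}=\alpha_h\big(2-D_{hg}(M_0)_{hg}\big)=\alpha_h+\alpha_g-\alpha_hD_{hg}.
$$

Also $(J_0)_{hh}=2\alpha_h+2\theta$. Thus $J_0=G+2\theta I$, as required. ∎

*Proof of Claim 2.* First let $U$ be asymmetric. The strengths of links form a linear subspace of $\mathbb R^2$. Let $a\in A$ be owned by $h$, and let $b\in B$ be owned by $g$.

If $g=h$, the link $L_{ab}=L_{ba}=1$ has strength $-2W_{hh}\nu_h^2\,(1,1)$. If $g\ne h$, the link $L_{ab}=-L_{ba}=1$ has strength

$$
\nu_h\nu_g\,(W_{hh}D_{hg},\,-W_{gg}D_{gh}).
$$

These two vectors are linearly independent, so every strength is available.

Now let $U$ be symmetric. For budget games we need links that arise from edges of nonnegative weight. We are in Case 2 with

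$$
W=I,\qquad M_0=\mathbf 1\mathbf 1^T+\theta I,\qquad G=\mathbf 1\mathbf 1^T+U_S .
$$

Since $M_0\nu\ne0$, some column $y=M_0\mathbf e_h=\mathbf 1+\theta\mathbf e_h$ has $y\cdot\nu\ne0$. Fix this $h$, and define the *edge link* by $L_{AB}=yy^T$ and $L_{BA}=0$.

Let $\phi=\nu+\theta\nu_h\mathbf e_h$, the entrywise product of $y$ and $\nu$. The edge link has strength $(\gamma_1,-\gamma_2)$, where $\gamma_1=-U_S[\phi]$ and $\gamma_2=(\mathbf 1\cdot\phi)^2=(y\cdot\nu)^2>0$. From $G\nu=-2\theta\nu$ and $G_{hh}=2$, we get

$$
\gamma_1-\gamma_2=-G[\phi]=2\theta|\nu|^2+2\theta^2\nu_h^2>0.
$$

The reversed edge link has strength $(-\gamma_2,\gamma_1)$. Combining the two with the positive coefficients $\gamma_1/(\gamma_1^2-\gamma_2^2)$ and $\gamma_2/(\gamma_1^2-\gamma_2^2)$ gives a copy link. Dividing the reversed link by $4\gamma_1$ gives an inverter with $\gamma=\gamma_2/(4\gamma_1)$. ∎

## Appendix B. Proof of Claim 3

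### 1) Importances

It suffices to construct games whose importances lie in a fixed finite set of positive rationals. Indeed, multiply them by a constant so that all are at least $1$. This only rescales $\lambda$.

Then give node $i$ exactly $\lceil\mu_i\rceil$ followers, at which no camp can buy weight. Each follower puts weight $\pi_i=(\mu_i-1)/\lceil\mu_i\rceil$ on $i$ and weight $1-\pi_i$ on a neutral bias. Its support for each camp is $\pi_i$ times that of $i$. Setting all importances to $1$ now leaves the payoffs unchanged.

### 2) Small investments

Call a matrix $\Lambda$ *admissible* if its off-diagonal entries are nonpositive and all its row and column sums are positive. It defines a network with neutral biases and

$$
w_{ij}=-\Lambda_{ij}\ (i\ne j),\qquad w^0=\Lambda\mathbf 1,\qquad\mu=\Lambda^T\mathbf 1 .
$$

If all row and column sums are at least $c$, then $K=\Lambda^{-1}$ is nonnegative and has row and column sums at most $1/c$.

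Let $Y=\operatorname{diag}(\sum_hx_{ih})$, so that $Q=\Lambda+Y$. Then

$$
r=\mathbf 1-K^TYr,\qquad s_{\cdot g}=Kx_{\cdot g}-KYs_{\cdot g}\quad(g\ge1).
$$

In particular, $0\le r\le\mathbf 1$ and $0\le s_{\cdot g}\le Kx_{\cdot g}$. Suppose all $x_{ih}$ are $O(\delta)$. Substituting into $P_{jh}=r_j(1-\sum_{g\ge1}U_{hg}s_{jg})$ gives

$$
P_{jh}=1-\sum_{i,g}\big(K_{ij}+U_{hg}K_{ji}\big)x_{ig}+O(\delta^2). \tag{15}
$$

The implied constant depends on $c$, on $U$, and on the bound for $x/\delta$, but not on the size of the network.

### 3) Asymmetric affinities, with linear constraints

We first show that every matrix with positive definite symmetric part has the form $\varphi^T\Lambda^{-1}\varphi$, with $\varphi$ real and $\Lambda$ rational and admissible. The matrices of this form are closed under sums, by taking block-diagonal $\Lambda$. They are closed under $M\mapsto T^TMT$ for rectangular $T$. Taking $\Lambda=I$ gives all positive semidefinite matrices.

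Next take $\Lambda=(1+\ell^{-2})I-C$, where $C$ is the cyclic shift of length $\ell\ge3$. On the real plane of the first Fourier mode, $\Lambda$ acts as multiplication by the complex number $1+\ell^{-2}-e^{2\pi\sqrt{-1}/\ell}$. Its real part is positive and $O(\ell^{-2})$, while its imaginary part has order $\ell^{-1}$. Hence the class contains

$$
\begin{pmatrix}\tau&1\\-1&\tau\end{pmatrix}
$$

for arbitrarily small $\tau>0$. It therefore contains any given antisymmetric matrix plus an arbitrarily small diagonal matrix. Apply this to the antisymmetric part of the target. What remains is symmetric and positive definite, which proves the assertion.

To keep the construction local, fix $\tau>0$ such that $M_0-3\tau I$ has positive definite symmetric part. Split the matrix $M$ of (11) into a term $\tau I_{A\cup B}+\eta L$ for each link and a term $M_0-d_A\tau I$ for each block. Here $d_A\le3$ is the number of links at $A$. For small $\eta$, each term has positive definite symmetric part on its own variables, and the terms come from a finite list.

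Representing them separately gives $M=\varphi^T\Lambda^{-1}\varphi$. The entries of $\varphi$ and $\Lambda$ come from a finite list, and each row and column has boundedly many nonzero entries. These bounds depend only on $U$ and $\eta$. Round the nonzero entries of $\varphi$ and $q$ to rationals, finely enough that $q-J(M)\zeta$ changes by at most $\eta^2$ in each coordinate and the symmetric part of $M$ stays positive definite.

Take two copies, $+$ and $-$, of the network of $\Lambda$, and set

$$
x_{ih}^{\pm}=\delta\Big(Z\pm\sum_{a:\,o(a)=h}\varphi_{ia}\zeta_a\Big).
$$

For each variable $a$, add an isolated neutral node with $w^0=\mu=1$. Only $o(a)$ has weight there, namely $\delta^2(Z+2q_a\zeta_a)$. The integer constant $Z$ is large enough to make all these weights nonnegative.

Let $X_h$ be the image of the cube of $h$'s variables. The columns of $\varphi$ are independent, since $M$ is nonsingular. The parametrization is therefore injective, and linear algebra gives an inequality description of $X_h$ in polynomial time. Let $\Phi_h$ be $u_h$ in these coordinates. Concavity and (i) are immediate.

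By (15), the terms that do not involve $\zeta$ cancel between the two copies, and

$$
\frac{\partial\Phi_{o(a)}}{\partial\zeta_a}=2\delta^2\big[(q-J(M)\zeta)_a+O_\eta(\delta)\big]
$$

for the rounded data. The constant in $O_\eta$ depends only on $U$ and $\eta$. A sufficiently small rational constant $\delta$ now gives (12) with $\lambda=2\delta^2$.

### 4) Symmetric affinities, with budgets

Use one *core node* for each variable, and let $d=|S|$. The matrix

$$
M_0^{-1}=\frac1\theta\Big(I-\frac{\mathbf 1\mathbf 1^T}{\theta+d}\Big)
$$

is admissible, with row and column sums $1/(\theta+d)$.

Every link is a nonnegative combination of edge links. Let $h$ be the camp fixed in their definition. For each edge link with $L_{AB}=yy^T$, add its coefficient to the entry of a matrix $E$ whose row is the node of $h$ in $A$ and whose column is the node of $h$ in $B$.

Write $\hat M=\bigoplus_AM_0$ and $\Lambda=\hat M^{-1}-\eta E$. For small $\eta$, this matrix is admissible, with row and column sums at least $1/(2(\theta+d))$. The Neumann series gives

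$$
K=\hat M+\eta\hat ME\hat M+O(\eta^2)=M+O(\eta^2),
$$

in both the maximum row sum norm and the maximum column sum norm.

Put $\delta=\eta^2$ and $q'=(q+J(M)\mathbf 1)/2$. Round $q'$ and the nonzero entries of $\Lambda$ to rationals within $\eta^2$, which preserves these estimates up to constants. At core node $a$, only the owner has positive efficiency, namely $\beta_a=\delta(1+\delta q_a')$. Write its investment as $z_a=(1+\zeta_a)/2$. By (15), the owner's payoff from the core satisfies

$$
\frac{\partial u^{\rm core}_{o(a)}}{\partial z_a}=\delta+\frac{\delta^2}2\big[(q-J(M)\zeta)_a+O(\eta^2)\big]. \tag{16}
$$

It remains to make money cost $\delta$ per unit. Give each camp $h\in S$ its own $R=\lceil|V|/\delta\rceil$ isolated neutral *reserve nodes* and the budget $R/2$. Other camps get budget $0$. Each reserve node has $w^0=1$ and importance $(1+\delta/2)^2$. Its efficiency is $\delta$ for its camp and $0$ for the others. An investment $z$ there earns

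$$
\vartheta(z)=(1+\delta/2)^2\frac{\delta z}{1+\delta z}.
$$

This function is increasing and concave, with $\vartheta'(\frac12)=\delta$ and $\vartheta''=O(\delta^2)$.

Suppose camp $h$ spends $y_h$ on the core. Then $y_h\le\delta R$, so every point of the cube is affordable. The best use of the remainder is an equal split over its reserve nodes. Define

$$
\Phi_h(\zeta)=u_h^{\rm core}(\zeta)+R\,\vartheta\big(\tfrac12-y_h/R\big),
$$

which is concave in the variables of $h$.

Ignore the payoff from other camps' reserve nodes, which $h$ cannot affect. The actual payoff of $h$ is then at most $\Phi_h$, with equality under the equal split. Any gain available in $\Phi_h$ is thus available in the game. Conversely, an equilibrium of $\Phi$ together with equal splits is an equilibrium of the game. This proves (i).

The derivative of the reserve term in each $z_a$ owned by $h$ is $-\delta+O(\delta^3)$. Adding it to (16) gives (12) with $\lambda=\delta^2/4$. The number of nodes is linear in $|V|$. ∎
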